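\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{\overline{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ages}[1]{\langle #1\rangle_i}
\newcommand{\lalim}{\la_i^{\mathrm{lim}}}

\title{Limiting conditional arrival rates of generalized join the shortest queue routing with non-exponential job sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

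\begin{document}
\maketitle

\begin{abstract}
We study a farm of processor sharing (PS) servers with Poisson arrivals and \textit{generalized join the shortest queue} (GJSQ) routing. Selen, Adan and Kapodistria determined the limiting conditional arrival rates for two servers with an integer speed ratio and exponential job sizes. We treat any number of servers, arbitrary positive service rates, any load $\rho<1$, and job sizes with a finite moment of some order larger than one. For every such job-size distribution, the equilibrium probability of $n$ jobs in the system is $\rho^{n+o(n)}$. If the distribution also has a bounded and almost everywhere continuous hazard rate, then the conditional arrival rates approach a sequence that does not depend on the distribution. This covers phase-type, log-normal and Pareto job sizes. For an arbitrary almost everywhere continuous density, the same limit holds along a set of queue lengths of density one. The limiting sequence is periodic when the service rates are integers.
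\end{abstract}

\section{Introduction}

\subsection{Motivation}

Web server farms are commonly modeled as parallel PS servers behind a dispatcher. When the servers differ in speed, a natural rule is GJSQ routing, which sends each job to the server that would initially process it fastest. The routing makes the queues dependent. For a single server this dependence is summarized by the \textit{conditional arrival rate} $\la_i(k)$, the rate at which jobs join server $i$ while it holds $k$ jobs. These rates are the input of the \textit{single queue approximation} (SQA) of Gupta et al.~\cite{GHSW}.

Selen, Adan and Kapodistria \cite[Theorem~4.3]{SAK} consider two servers with rates $1$ and $s\in\Nat$, load $\rho$ and exponential job sizes. They prove that $\la_1(k)\to\rho^{1+s}$ and that $\la_2(k)$ approaches an explicit pattern of period $s$. On the strength of simulations they use the same values for other job-size distributions, and they leave larger farms for future work. In this paper we extend their theorem to any number of servers, to real service rates and to a broad class of job-size distributions. Within that class, replacing the job sizes by exponential ones causes no error in the limit $k\to\infty$.

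\subsection{Related work}

The proof in \cite{SAK} rests on a series for the equilibrium distribution obtained with the compensation approach in \cite{SAKL}. That analysis concerns two exponential servers, and \cite[Remark~2.1]{SAKL} indicates how it extends to rational $s$. For two identical exponential servers under join the shortest queue (JSQ) routing, the limit $\rho^2$ appears in \cite{GHSW}, where numerical results suggest the value $\rho^K$ for $K$ servers.

Geometric tail asymptotics for two exponential servers go back to Kingman \cite{Kingman}; see also Foley and McDonald \cite{FM}. Kobayashi, Sakuma and Miyazawa \cite{KSM} prove exactly geometric asymptotics, with rate $\rho^K$ in the shortest queue length, for $K$ heterogeneous exponential servers under JSQ. The overloaded process in Section~\ref{sec:rates} is the GJSQ counterpart of the twisted process in \cite{FM,KSM}. Tail bounds for JSQ are derived in \cite{JHM}. A large deviation principle for weighted routing with autonomous service is proved in \cite{PV}, and stability of JSQ with general job sizes in \cite{Bramson}.

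These works do not identify the tail for PS servers with non-exponential job sizes. There the departure rate of a server depends on how much service its jobs have received, and the queue lengths are not Markovian. Near-insensitivity has been observed in simulations \cite{GHSW,GW,SAK}. Gupta and Walton \cite[Section~5.3]{GW} offer the heuristic explanation that long balanced queues act as a single PS server. To use this at a fixed load one has to exclude that unbalanced queues provide a likelier route to congestion. We are not aware of an earlier proof of this.

We borrow two further ideas. Measuring time by attained service is classical for PS queues, see \cite{Grishechkin}. The normalization of our change of measure is an infinite-server analogue of Jarzynski's equality \cite{Jarzynski}. We derive what is needed of both.

\subsection{Contributions}

The results hold for any number of servers, any positive service rates and any load $\rho<1$. Job sizes are assumed to have a finite moment of some order larger than one.
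\begin{enumerate}[label=\arabic*.]
\item The decay rates of the total number of jobs and of each queue length are insensitive to the job-size distribution. Given a large population, the attained service times at each server are asymptotically distributed as in an isolated PS queue (Theorem~\ref{thm:tail}).
\item If the hazard rate of the job size is bounded and almost everywhere continuous, then
\begin{equation}
\la_i(k)-\lalim(k)\to0\quad\text{as }k\to\infty,
\end{equation}
for a sequence $\lalim$ that does not depend on the job-size distribution. If we only assume an almost everywhere continuous density, this holds along a set of density one (Theorem~\ref{thm:main}).
\item The value $\lalim(k)$ depends on $k$ only through finitely many fractional parts. For integer service rates it is periodic, and for $K$ unit-rate servers it equals $\rho^K$ (Proposition~\ref{prop:structure}).
\end{enumerate}

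\subsection{Outline}

Section~\ref{sec:model} introduces the model. Section~\ref{sec:tail} treats the tail of the equilibrium distribution and Section~\ref{sec:rates} the conditional arrival rates. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Model description}\label{sec:model}

\subsection{Heterogeneous servers}

There are $K$ PS servers with rates $s_1,\ldots,s_K>0$, and $S:=\sum_i s_i$. Jobs arrive according to a Poisson process of rate $\la$. Their sizes are independent copies of a positive random variable $X$ with distribution $G$, and $\Gb(x):=\Prob(X>x)$. Throughout the paper we assume
\begin{equation}\label{eq:standing}
\rho:=\la/S\in(0,1),\qquad \E[X]=1,\qquad \E[X^\alpha]<\infty\ \text{ for some }\alpha\in(1,2].
\end{equation}
If $G$ has a density, its \textit{hazard rate} $h$ is that density divided by $\Gb$, with $h=0$ where $\Gb=0$. The \textit{age} of a job is the amount of service it has received.

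\subsection{Routing policy}

A job that finds queue lengths $q=(q_1,\ldots,q_K)$ joins a server with the smallest index $(q_i+1)/s_i$. Ties are broken uniformly at random. Let $r_i(q)$ be the probability that it joins server $i$. This definition makes sense for every $q\in\Int^K$. We write $|q|:=\sum_i q_i$, also for negative entries, and $e_i$ for the $i$-th unit vector.

Busy periods have finite mean (Lemma~\ref{lem:stable}), so the system has a unique equilibrium. In equilibrium, let $Q=(Q_1,\ldots,Q_K)$ be the queue lengths and put
\[
N:=|Q|,\qquad \pi(q):=\Prob(Q=q),\qquad p_n:=\Prob(N=n).
\]
For a function $f$ on $[0,\infty)$, let $\ages{f}$ be the sum of $f$ over the ages of the jobs at server $i$.

\subsection{Arrival rates}

\begin{definition}[\cite{GHSW,SAK}]
The \textit{conditional arrival rate} $\la_i(k)$ is the long-run number of jobs that join server $i$ while it holds $k$ jobs, per unit of time that it holds $k$ jobs.
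\end{definition}

Since arrivals are Poisson and the system is regenerative, $\la_i(k)=\la\,\E[r_i(Q)\mid Q_i=k]$.

\section{Insensitivity of the tail}\label{sec:tail}

In an $M/G/1/PS$ queue the number of jobs is geometric with parameter $\rho$, and the ages are independent with density $\Gb$. The next theorem recovers asymptotic versions of both properties for the farm. It does not require $G$ to have a density.

\begin{theorem}\label{thm:tail}
Assume \eqref{eq:standing} and fix a server $i$.
\begin{enumerate}[label=\textup{\arabic*.}]
\item $\lim_{n\to\infty}\frac1n\log p_n=\log\rho$.
\item For every bounded, almost everywhere continuous Borel function $f$ and every $\delta>0$, there is a $c>0$ such that for all large $n$,
\begin{equation}
\Prob\Bigl(\Bigl|\frac{\ages f}{n}-\frac{s_i}{S}\int_0^\infty f(u)\Gb(u)\,du\Bigr|>\delta\Bigm| N=n\Bigr)\le e^{-cn}.
\end{equation}
\item $\lim_{k\to\infty}\frac1k\log\Prob(Q_i\ge k)=\frac{S}{s_i}\log\rho$.
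\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

The idea is that, up to a constant, no server holds more than its share of the \textit{running maximum} of the population. Every job is therefore served at least as fast as in an infinite-server system whose speed is set by that maximum, however unbalanced the queues are. A change of measure shows that this slower system still has decay rate $\rho$, and that only one growth profile attains this rate. The profile is increasing, which forces the queues to be balanced along it.

\section{Limiting conditional arrival rates}\label{sec:rates}

We express the limit in terms of a Markov process that does not involve $G$.

\begin{definition}
The \textit{overloaded process} $W$ is the Markov process on $\Int^K$ that jumps from $q$ to $q+e_i$ at rate $r_i(q)$ and to $q-e_i$ at rate $\rho s_i/S$.
\end{definition}

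Its level $|W|$ is a random walk with upward rate $1$ and downward rate $\rho$. For real $\theta$ put
\[
\B_\theta:=\{q\in\Int^K: q_j\le s_j\theta\text{ for all }j\},\qquad g(\theta):=(\lfloor s_1\theta\rfloor,\ldots,\lfloor s_K\theta\rfloor).
\]
In every state of $\B_\theta$ other than $g(\theta)$, some index is at most $\theta$. Hence
\begin{equation}\label{eq:corner}
\text{an arrival can lead out of $\B_\theta$ only from the state $g(\theta)$.}
\end{equation}
As $|W|$ tends to infinity, $W$ started anywhere in $\B_\theta$ visits $g(\theta)$, and does so before it leaves $\B_\theta$. Consequently
\begin{equation}
w(q):=\E\Bigl[\int_0^\infty\mathbf 1\{W(t)=q\}\,dt\Bigm|W(0)=g(\theta)\Bigr]
\end{equation}
has the same value for all $\theta$ with $q\notin\B_\theta$. The walk $|W|$ spends an expected time $1/(1-\rho)$ at each level above its starting point. So $(1-\rho)w$ is a probability distribution on each level $\{|q|=n\}$. Define
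\begin{equation}\label{eq:lalim}
A_i(k):=\sum_{q\in\Int^K:\,q_i=k}\rho^{|q|}w(q),\qquad \lalim(k):=s_i\frac{A_i(k+1)}{A_i(k)}.
\end{equation}
Appendix~\ref{app:marginal} shows that $A_i(k)$ is finite and that $\lalim$ is bounded away from zero and infinity.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}, and let $G$ have an almost everywhere continuous density.
\begin{enumerate}[label=\textup{\arabic*.}]
\item If the hazard rate is bounded, then for every server $i$,
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\bigl(\la_i(k)-\lalim(k)\bigr)=0.
\end{equation}
Moreover,
\begin{equation}\label{eq:joint}
\lim_{n\to\infty}\frac{p_{n+1}}{p_n}=\rho,\qquad
\lim_{n\to\infty}\sum_{|q|=n}\bigl|\Prob(Q=q\mid N=n)-(1-\rho)w(q)\bigr|=0.
\end{equation}
\item Without the boundedness assumption, \eqref{eq:main} and \eqref{eq:joint} hold as $k$ and $n$ tend to infinity through suitable subsets of $\Nat$ of natural density one.
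\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Point 1 applies to all phase-type and log-normal distributions, and to Pareto distributions with finite mean, including those with infinite variance. Of the four distributions simulated in \cite{SAK}, the exponential and log-normal fall under point 1, and the uniform and Weibull under point 2.

The next proposition describes the limiting sequence. It accounts for the repeating patterns that were observed in \cite{SAK} for three servers with rates 1, 2 and 5.

\begin{proposition}\label{prop:structure}\hspace*{1em}
\begin{enumerate}[label=\textup{\arabic*.}]
\item $\lalim(k)$ depends on $k$ only through the fractional parts of $ks_j/s_i$, $j=1,\ldots,K$.
\item If all service rates are integers, then $\lalim(k+s_i)=\lalim(k)$ and
\begin{equation}
\prod_{k=0}^{s_i-1}\frac{\lalim(k)}{s_i}=\rho^S.
\end{equation}
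In particular, $\lalim(k)=\rho^S$ if in addition $s_i=1$.
\item For two servers with rates $1$ and $s\in\Nat$, the values \eqref{eq:lalim} are the limits computed in \cite[Theorem~4.3]{SAK}.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $\phi_j$ be the fractional part of $ks_j/s_i$, and write $q=g(k/s_i)+x$. The index of server $j$ becomes $k/s_i+(x_j+1-\phi_j)/s_j$. In the coordinates $x$, the transition rates of $W$ and the starting state $g(k/s_i-1)$ thus depend on $k$ only through $\phi$. The same then holds for $\rho^{-|g(k/s_i)|}A_i(k)$ and $\rho^{-|g(k/s_i)|}A_i(k+1)$, which are sums over $x_i=0$ and $x_i=1$.

\noindent 2. Replacing $k$ by $k+s_i$ preserves $\phi$ and adds $S$ to $|g(k/s_i)|$. Hence $A_i(k+s_i)=\rho^SA_i(k)$, and the product telescopes.

\noindent 3. Theorem~\ref{thm:main} applies to the exponential distribution, so both results describe the limits of the same sequences.
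\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the limiting conditional arrival rates of a GJSQ farm with any number of PS servers and arbitrary service rates. Under \eqref{eq:standing} they are the same for all job-size distributions with a bounded, almost everywhere continuous hazard rate. This justifies, for that class, the values that the SQA of \cite{SAK} uses at large queue lengths.

Some questions remain. For unbounded hazard rates we do not know whether the exceptional set in Theorem~\ref{thm:main} can be removed. For distributions without an almost everywhere continuous density we only have Theorem~\ref{thm:tail}. Our arguments give no rate of convergence in \eqref{eq:main}, and they do not decide whether $\rho^{-n}p_n$ converges.

\appendix

\section{Preliminary estimates}\label{app:prelim}

In the appendices we rescale time so that $S=1$ and $\la=\rho$. Put
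\[
s_*:=\min_is_i,\qquad M(t):=\max_iQ_i(t)/s_i,\qquad \gamma:=1-1/\alpha\in(0,\tfrac12].
\]
Every job present at time $t$ is served at speed at least $1/M(t)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The smallest index is at most the average of the indices with weights $s_j$. Therefore
\begin{equation}\label{eq:join}
r_i(q)>0\quad\Longrightarrow\quad (q_i+1)/s_i\le|q|+K.
\end{equation}
For $u\le t$, let $O(u,t)$ be the number of jobs present at time $t$ that arrived by time $u$. Apply \eqref{eq:join} to the last job that joined a given server in $(u,t]$, if there is one. This yields
\begin{equation}\label{eq:max}
M(t)\le\max\Bigl\{K+\max_{[u,t]}N,\ \min\bigl(M(u),O(u,t)/s_*\bigr)\Bigr\}.
\end{equation}
Finally, $\sum_is_i(m-Q_i/s_i)=m-N$. So $N\le M$, and
\begin{equation}\label{eq:balance}
M\le m\quad\Longrightarrow\quad 0\le m-Q_i/s_i\le(m-N)/s_*\quad\text{for all }i.
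\end{equation}

Let the Poisson input be defined on the whole time axis. For $j\in\Int$, let $V_j(\kappa,\ell)$ count the jobs that arrive at a time $j-v$ with $v\ge\ell$ and whose size $x$ satisfies $v<1+x(\kappa+v^\gamma)$. Suppose that $M(t-u)\le\kappa+u^\gamma$ for all $u\ge0$. Then a job that arrived at $t-u$ and is present at $t$ has size larger than $u/(\kappa+u^\gamma)$, so that
\begin{equation}\label{eq:V}
N(t)\le V_{\lceil t\rceil}(\kappa,0),\qquad O(t-\ell,t)\le V_{\lceil t\rceil}(\kappa,\ell).
\end{equation}
The variable $V_j(\kappa,\ell)$ is Poisson. By Young's inequality, $xv^\gamma\le\eta v+C_\eta x^\alpha$ for each $\eta\in(0,1)$. Its mean is thus at most $\rho\,\E[((1+\kappa X+C_\eta X^\alpha)/(1-\eta)-\ell)^+]$. As $\kappa\to\infty$, it follows that
\begin{equation}\label{eq:Vmean}
\E[V_j(\kappa,0)]\le\rho\kappa+o(\kappa),\qquad \E[V_j(\kappa,\ell)]=o(\kappa)\ \text{ if }\ell/\kappa\to\infty.
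\end{equation}

\begin{lemma}\label{lem:stable}
Busy periods have finite mean. In equilibrium, $Z:=\sup_{t\le0}(M(t)-|t|^\gamma)$ satisfies $\Prob(Z>z)\le Ce^{-cz}$.
\end{lemma}

\begin{proof}
First start the system empty at a finite negative time, so that $Z<\infty$. If $Z>z>0$, pick $t^*\le0$ with $M(t^*)-|t^*|^\gamma>\max(z,Z-1)$, and let $k=\lceil M(t^*)\rceil$. Then $k>z$ and $|t^*|\le k^{1/\gamma}$. By subadditivity of $u\mapsto u^\gamma$, all $t\in[t^*-k^{3/2},t^*]$ and $u\ge0$ satisfy
\[
M(t-u)\le\kappa+u^\gamma,\qquad\kappa:=k+1+k^{3/4}.
\]
By \eqref{eq:max} and \eqref{eq:V}, some integer $j\in[-k^{1/\gamma}-k^{3/2},0]$ has
\[
V_j(\kappa,0)\ge k-1-K\quad\text{or}\quad V_j(\kappa,k^{3/2})\ge s_*(k-1).
\]
For fixed $j$ and $k$ this has probability at most $Ce^{-ck}$, by \eqref{eq:Vmean} and $\rho<1$. Summing over $j$ and $k>z$ gives the tail bound, uniformly in the starting time.

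On $\{Z\le z\}$, the work present at time $0$ is at most the total size of the finitely many jobs counted by $V_0(z,0)$. The work is thus tight, uniformly in the starting time. An amount $x$ of work is cleared if no job arrives during $x/s_*$ time units. Hence the probability that the system is empty stays bounded away from zero, and by the renewal reward theorem busy periods have finite mean. The cycle length has a density, so the process converges in total variation to its stationary version. The tail bound carries over, first for the supremum over a bounded interval and then by monotone convergence.
\end{proof}

From now on the system is in equilibrium on the whole time axis. For each $t$, the input after $t$ is independent of the history up to $t$.

\begin{lemma}\label{lem:window}
For every $B>0$ there is a $\Lambda>1$ with the following property. For every $\eps\in(0,1)$ and all large $n$, with probability at least $1-e^{-Bn}$,
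\begin{enumerate}[label=\textup{(\alph*)}]
\item $M\le\Lambda n$ on $[-n^2,0]$;
\item $M(\sigma)\le\eps n$ for some integer $\sigma\in[-n^2,0]$;
\item at most $\eps n-K$ jobs arrive in each interval $(j-1,j]\subseteq[-n^2,0]$, $j\in\Int$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\Lambda$ with $\Prob(Z>(\Lambda-1)n)\le e^{-2Bn}$ for large $n$. Outside this event, $M(t-u)\le\Lambda n+u^\gamma$ for $t\in[-n^2,0]$ and $u\ge0$, which gives (a). A Poisson variable of mean $o(n)$ exceeds a positive multiple of $n$ with superexponentially small probability, which gives (c).

For (b), fix $\theta\in(\rho,1)$, let $y_l=\Lambda\theta^l$, and let $J$ be the first index with $y_J\le\eps$. Choose $\eta>0$ such that $\rho y_l+3\eta\le y_{l+1}$ and $\eta/s_*\le y_{l+1}$ for all $l<J$. Put $\ell=\lceil n^{3/2}\rceil$. By \eqref{eq:V} and \eqref{eq:Vmean}, outside a further event of superexponentially small probability, $O(t-\ell,t)\le\eta n$ for all $t\in[-n^2,0]$.

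The interval $[-n^2,0]$ contains at least $c\sqrt n$ non-overlapping blocks of length $2J\ell$ with integer endpoints. Call a block \textit{typical} if, for each integer $j$ in it and each $l<J$, at most $(\rho y_l+\eta)n$ of the jobs counted by $V_j(y_ln,0)$ arrive in the block. The blocks are typical independently, each with probability at least $1-e^{-cn}$. So a typical block exists, except with probability $e^{-cn^{3/2}}$.

Suppose that $M\le y_ln$ on a final segment $[a,b]$ of a typical block. For $t\in[a+\ell,b]$, the jobs present at $t$ that arrived after $t-\ell$ are counted by $V_{\lceil t\rceil}(y_ln,0)$. Thus $N\le(\rho y_l+2\eta)n$ on $[a+\ell,b]$. By \eqref{eq:max}, $M\le y_{l+1}n$ on $[a+2\ell,b]$. Starting from (a) and repeating this $J$ times gives $M(b)\le\eps n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

\subsection{The growth profile}

Let $\phi\ge0$ be a nondecreasing function on $\mathbb R$ that is constant on $(0,\infty)$. Define
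\[
T\phi(v):=\rho\int_0^\infty\phi(v+u)\Gb(u)\,du,\qquad
\Gamma_\phi(d\tau,dx):=\rho\,\phi(\tau+x)\,d\tau\,G(dx)\quad(\tau\le0,\ x>0).
\]
Fubini's theorem and $\E[X]=1$ give
\begin{gather}
\Gamma_\phi(\tau\le v<\tau+x)=T\phi(v),\qquad v\le0,\label{eq:mean}\\
\int\!\!\int_{-\infty}^0\bigl(\phi(\tau+x)-\phi(\tau)\bigr)\,d\tau\,G(dx)=\phi(0+)-\phi(-\infty).\label{eq:comp}
\end{gather}

Consider a sum of independent variables with density $\Gb$, where the number of terms is independent of them and equals $l\ge1$ with probability $(1-\rho)\rho^{l-1}$. For $v\le0$ let $\psi(v)$ be the probability that this sum exceeds $-v$. For $v>0$ let $\psi(v)=1/\rho$. Conditioning on the first term gives
\begin{equation}\label{eq:fixed}
\psi=T\psi\quad\text{on }(-\infty,0].
\end{equation}
On $(-\infty,0]$ the function $\psi$ is continuous, positive and strictly increasing, with $\psi(0)=1$. The sum has a finite moment of order $\alpha-1$, so $\psi(-U)=o(U^{1-\alpha})$ as $U\to\infty$.

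Write $\Gamma=\Gamma_\psi$ and $I(a,b)=a\log(a/b)-a+b$. By \eqref{eq:mean} and \eqref{eq:fixed},
\[
\int\log\frac{\psi(\tau+x)}{\psi(\tau)}\,d\Gamma=\int_{(-\infty,0]}\psi\,d\log\psi+\psi(0)\log\frac1\rho=1+\log\frac1\rho .
\]
Together with \eqref{eq:comp} this yields
\begin{equation}\label{eq:cost}
\int\!\!\int_{-\infty}^0I\bigl(\rho\psi(\tau+x),\rho\psi(\tau)\bigr)\,d\tau\,G(dx)=\log\frac1\rho .
\end{equation}

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}
Let $\Ev_n\subseteq\{N(0)=n\}$ be events, indexed by an infinite set of $n$, with $\Prob(\Ev_n)\ge\rho^ne^{-o(n)}$. Then $\Prob(\Ev_n)=\rho^ne^{o(n)}$. Moreover, for each $i$ there are outcomes $\omega_n\in\Ev_n$, along a subsequence, at which $\ages f/n\to s_i\int f\Gb$ at time $0$, for every bounded and almost everywhere continuous $f$.
\end{lemma}

\begin{proof}
\textit{Step 1: a deterministic staircase.} Apply Lemma~\ref{lem:window} with $B>\log(1/\rho)$. Let $\eps=\eps_n\to0$ so slowly that its conclusion remains valid and $\eps\ge n^{-1/2}$. On the event of that lemma, take the smallest $\sigma$ as in (b) and define
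\[
m(t):=\eps n\Bigl(2+\Bigl\lceil\frac{\max\{N(j):j\in\Int,\ \sigma\le j\le t\}}{\eps n}\Bigr\rceil\Bigr),\qquad\sigma\le t\le0,
\]
with $m(t):=m(\sigma)$ for $t<\sigma$. By \eqref{eq:max}, (b) and (c),
\begin{equation}\label{eq:stair}
M\le m\text{ on }[\sigma,0],\qquad N(t)\ge m(t)-3\eps n\text{ at every jump time $t$ of $m$}.
\end{equation}
By (a), the pair $(\sigma,m)$ takes at most $n^{O(1/\eps)}=e^{o(n)}$ values. Shrinking $\Ev_n$ at the cost of a factor $e^{o(n)}$, we may assume that (a)--(c) hold on $\Ev_n$ and that $(\sigma,m)$ equals a fixed deterministic pair there.

Introduce the clock $\tau(t)=-\int_t^0du/m(u)$, and define $\psi_n$ on $(-\infty,0]$ by $\psi_n(\tau(t))=m(t)/n$. Put
\[
y_0:=\psi_n(-\infty)\in[2\eps,3\eps],\qquad y:=\psi_n(0)\in[1,\Lambda+1],\qquad\beta:=\max(y,1/\rho),
\]
and set $\psi_n=\beta$ on $(0,\infty)$. Represent each job arriving before time $0$ by the point $(\tau,x)$ formed by its clock time of arrival and its size. These points form a Poisson process with intensity $n\rho\psi_n(\tau)\,d\tau\,G(dx)$. Let $Y(v)$ be the number of points with $\tau\le v<\tau+x$. On $\Ev_n$, at most $\eps n$ jobs are present at $\sigma$, and later jobs are served at speed at least $1/m$. Therefore
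\begin{equation}\label{eq:dom}
N(t)\le Y(\tau(t))+\eps n,\qquad\sigma\le t\le0.
\end{equation}

\textit{Step 2: change of measure.} Let $\widehat\Prob$ have density
\[
\mathcal L:=e^{-n\rho(\beta-y_0)}\prod_{(\tau,x)}\frac{\psi_n(\tau+x)}{\psi_n(\tau)}
\]
with respect to $\Prob$. Only finitely many factors differ from one, and $\E[\mathcal L]=1$ by \eqref{eq:comp}. Under $\widehat\Prob$ the points are Poisson with intensity $n\Gamma_{\psi_n}$, and the future input is still independent of the history.

For $z\in(y_0,y]$ let $v_z=\inf\{v:\psi_n(v)\ge z\}$, which is a jump point of $\psi_n$. Collecting the contributions of each jump, we have almost surely
\[
\frac{\log\mathcal L}n=\int_{y_0}^y\frac{Y(v_z)}n\,\frac{dz}z+\frac{Y(0)}n\log\frac\beta y-\rho(\beta-y_0).
\]
On $\Ev_n$, \eqref{eq:stair} and \eqref{eq:dom} give $Y(v_z)/n\ge z-4\eps$ and $Y(0)/n\ge1-\eps$. Define
\[
R:=\int_{y_0}^y\Bigl(\frac{Y(v_z)}n-z+4\eps\Bigr)\frac{dz}z,\qquad F(y):=y+\log\frac\beta y-\rho\beta .
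\]
On $\Ev_n$ the integrand of $R$ is nonnegative, and $n^{-1}\log\mathcal L\ge F(y)+R-O(\eps\log(1/\eps))$. Hence every event $\mathcal F$ satisfies
\begin{equation}\label{eq:tilt}
\Prob(\Ev_n\cap\mathcal F)\le e^{-nF(y)+o(n)}\,\widehat\E\bigl[e^{-nR};\Ev_n\cap\mathcal F\bigr].
\end{equation}
We have $F(y)=\log(1/\rho)+y-1-\log y$ for $y\le1/\rho$, and $F(y)=(1-\rho)y$ for $y\ge1/\rho$. So $F$ is strictly increasing on $[1,\infty)$, with $F(1)=\log(1/\rho)$. This proves the first claim. It also shows that $y\to1$, so that $\beta=1/\rho$ for large $n$.

By \eqref{eq:tilt}, $R\to0$ in probability under $\Prob(\cdot\mid\Ev_n)$, and events of exponentially small $\widehat\Prob$-probability have vanishing probability under $\Prob(\cdot\mid\Ev_n)$. We use the latter fact twice.

First, under $\widehat\Prob$ the variable $Y(v)$ is Poisson with mean $nT\psi_n(v)\le n$, and $\psi_n$ has $O(\sqrt n)$ jumps. Second, let $\Xi_n$ put mass $1/n$ at the point of each job routed to server $i$, and let $\chi_n(\tau(t))=r_i(Q(t-))$. Under $\widehat\Prob$ the compensator of $n\Xi_n$ is $n\chi_n\Gamma_{\psi_n}$. On a fixed rectangle $\mathcal D=(a,b]\times(x,\infty)$ it is at most $n(b-a)$. By the exponential martingale inequality for counting processes, a deviation of order $n$ from the compensator has exponentially small probability.

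A diagonal argument now provides outcomes $\omega_n\in\Ev_n$ at which
\begin{equation}\label{eq:omega}
R\to0,\qquad\max_{\text{jumps }v\le0}\Bigl|\frac{Y(v)}n-T\psi_n(v)\Bigr|\to0,\qquad\Xi_n(\mathcal D)-\int_{\mathcal D}\chi_n\,d\Gamma_{\psi_n}\to0,
\end{equation}
the last for all such rectangles with rational $a,b,x$. The rest of the proof concerns these outcomes.

\textit{Step 3: the staircase converges to $\psi$.} At each jump $v\le0$, we get $\psi_n(v)\le T\psi_n(v)+o(1)$ from \eqref{eq:stair}, \eqref{eq:dom} and \eqref{eq:omega}. Since $T\psi_n$ is nondecreasing and $y_0\to0$, this holds uniformly on $(-\infty,0]$.

Conversely, suppose that $d:=T\psi_n(v)-\psi_n(v)>0$ for some $v\le0$. Any $z$ between $\psi_n(v)$ and $T\psi_n(v)$ satisfies $z\le1\le y$ and $v_z>v$. Hence $Y(v_z)/n\ge T\psi_n(v)-o(1)$, and integrating over these $z$ gives $R\ge d^2/2-o(1)$.

Thus $\|\psi_n-T\psi_n\|\to0$ in the supremum norm on $(-\infty,0]$. Because $\psi_n=\psi$ on $(0,\infty)$, we have $\|T\psi_n-T\psi\|\le\rho\|\psi_n-\psi\|$. With \eqref{eq:fixed} it follows that $\|\psi_n-\psi\|\to0$.

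Pass to a subsequence along which $\chi_n$ converges weak-$*$ in $L^\infty$ to a function $\chi$ with values in $[0,1]$. By \eqref{eq:omega}, $\Xi_n\to\chi\Gamma$ weakly on every strip $\{-U<\tau\le0\}$. We may arrange this for all servers at once. In particular, a clock interval of length $o(1)$ in such a strip contains $o(n)$ arrivals.

\textit{Step 4: the queues follow the staircase.} Fix $U$. As $\psi(-U)>0$ and $y_0\to0$, we have $\tau(\sigma)<-U$ for large $n$. Given $t$ with $\tau(t)\in[-U,0]$, let $t'$ be the first jump time of $m$ in $[t,0]$, or $t'=0$ if there is none. Since $\psi$ is strictly increasing, $\tau(t')-\tau(t)=o(1)$ uniformly, so $N(t)\ge N(t')-o(n)$. Also $N(t')\ge m(t')-o(n)$, by \eqref{eq:stair} or by $y\to1$. Hence $N(t)\ge m(t)-o(n)$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:collapse}
Q_i(t)/s_i=m(t)+o(n)=n\psi(\tau(t))+o(n)\qquad\text{uniformly for }\tau(t)\in[-U,0].
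\end{equation}
The service speed at server $i$ is therefore $(1+o(1))/m(t)$. A job that joins it at clock time $\tau>-U$ is offered $v-\tau+o(1)$ units of service by clock time $v\in[\tau,0]$.

The measure $\Gamma$ gives no mass to the lines $\tau=v$ and $\tau+x=v$. At most $n\psi(-U)+o(n)$ jobs remain from before clock time $-U$. Letting $n\to\infty$ and then $U\to\infty$, we obtain from \eqref{eq:collapse}
\begin{equation}\label{eq:share}
\int_{\tau\le v<\tau+x}\chi(\tau)\,d\Gamma=s_i\psi(v),\qquad v\le0.
\end{equation}
In the same way, for bounded continuous $f$,
\begin{equation}\label{eq:agelimit}
\frac{\ages f}n\to\int_{\tau+x>0}f(-\tau)\chi(\tau)\,d\Gamma.
\end{equation}

\textit{Step 5: each server receives its share.} Let $\xi=\chi-s_i$. By \eqref{eq:mean}, \eqref{eq:fixed} and \eqref{eq:share}, the signed measure $\xi\Gamma$ gives mass zero to $\{\tau\le v<\tau+x\}$ for every $v\le0$. Subtracting these identities for two values of $v$ shows that the images of $\xi\Gamma$ under the maps $\tau$ and $\tau+x$ agree on $(-U,0]$. Since $\xi$ depends on $\tau$ only, comparing total variations gives
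\[
\int_{\tau>-U}|\xi|\,d\Gamma\le\int_{-U<\tau+x\le0}|\xi|\,d\Gamma.
\]
Both sides are finite. Removing the common region $\{\tau>-U,\ \tau+x\le0\}$ leaves
\[
\int_{\tau>-U,\ \tau+x>0}|\xi|\,d\Gamma\le\Gamma(\tau\le-U<\tau+x)=\psi(-U).
\]
Let $U\to\infty$. Then $\chi=s_i$ holds $\Gamma$-almost everywhere on $\{\tau+x>0\}$, where $\Gamma=d\tau\,G(dx)$. So the limit in \eqref{eq:agelimit} is $s_i\int f\Gb$. The portmanteau theorem extends this to bounded, almost everywhere continuous $f$.
\end{proof}

\subsection{Lower bound}

\begin{lemma}\label{lem:lower}
$\liminf_{n\to\infty}\frac1n\log p_n\ge\log\rho$.
\end{lemma}

\begin{proof}
We start from an empty system and construct an input law $\widehat\Prob$, in two phases, under which the population passes $n$ within time $O(n)$.

Fix $b>0$ with $\Gb(2b)>0$ and a large $U$, and put $\eps=2\psi(-U)$. If $\E[X^2]<\infty$, let $x_0=2b$; in this case $\eps U\to0$ as $U\to\infty$. If $\E[X^2]=\infty$, let $x_0=U+2b$, and consider only those $U$ with $\Gb(x_0)\ge x_0^{-3}$; there are arbitrarily large such $U$. In both cases $\eps\log\Gb(x_0)\to0$ as $U\to\infty$.

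\textit{Phase 1.} Let $J=\lceil\eps n\rceil$ jobs arrive, with independent sizes distributed as $X_0$, which denotes $X$ conditioned on $X>x_0$. Let the $j$-th interarrival time be $bjE_j/J$, with independent unit exponentials $E_j$. The relative entropy of this phase with respect to the original input is
\[
\sum_{j=1}^J\Bigl(\log\frac J{\rho bj}-1+\frac{\rho bj}J\Bigr)-J\log\Gb(x_0)\le J\bigl(C-\log\Gb(x_0)\bigr),
\]
with $C$ independent of $U$.

Until the first departure we have $M\le N+K$, so by \eqref{eq:balance} each job is served at speed $(1+O(1/N))/N$. During the $j$-th interarrival time it receives $bE_j(1+O(1/j))/J$ units of service. By the law of large numbers, job $j$ receives $b(1-j/J)+o(1)$ in total, uniformly in $j$ and in probability. So, with probability tending to one, no job leaves and the phase lasts at most $bJ$. The empirical distribution of the residual sizes converges to the law of $X_0-b\Theta$, where $\Theta$ is uniform on $[0,1]$ and independent of $X_0$. This law has density at most $1/b$. Denote its survival function by $\overline H$.

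\textit{Phase 2.} For $v\in[-U,0]$ let $\zeta(v)=\Gamma(\tau\le-U,\ \tau+x>v)$. This function is continuous and nonincreasing, with $\zeta(-U)=\eps/2$. We choose a bounded function $a\ge0$ such that
\[
\varphi(v):=\eps\overline H(v+U)-\zeta(v)+\int_{-U}^va(\tau)\Gb(v-\tau)\,d\tau
\]
is continuous, nondecreasing and at least $\eps/2$, and such that $\int_{-U}^0I(a,\rho\varphi)\,d\tau\to0$ as $U\to\infty$.

If $\E[X^2]<\infty$, let $a(v)/\eps$ be the renewal density at $v+U$ of a renewal process with first interval $X_0-b\Theta$ and later intervals distributed as $X$. Then $\varphi=\eps-\zeta\in[\eps/2,\eps]$. The renewal measure of $G$ is uniformly bounded on intervals of length $b$, so $a\le C\eps$. The integral is therefore $O(\eps U)$.

If $\E[X^2]=\infty$, then $\overline H=1$ on $[0,U]$. We take $a=\rho\varphi$, so that the integral vanishes. The definition of $\varphi$ becomes a defective renewal equation with the positive nondecreasing forcing term $\eps-\zeta$. Its Neumann series has the required properties.

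Let $\widetilde\psi=\psi+\varphi$ on $[-U,0]$. It is nondecreasing, with $\widetilde\psi(-U)=\eps$ and $\widetilde\psi(0)>1$. Measure time $t$ from the end of phase 1, let the clock $\tau$ run from $-U$ to $0$ according to $dt=n\widetilde\psi(\tau)\,d\tau$, and put $m(t)=n\widetilde\psi(\tau(t))$. In these coordinates the original input has intensity $n\rho(\psi+\varphi)(\tau)\,d\tau\,G(dx)$. Under $\widehat\Prob$ let it be Poisson with intensity
\[
n\bigl(\rho\psi(\tau+x)+a(\tau)\bigr)\,d\tau\,G(dx).
\]
The function $I$ is nonnegative, convex and homogeneous, and hence subadditive. By \eqref{eq:cost}, the relative entropy of the two phases together is at most $n(\log(1/\rho)+\eta_U)$ for large $n$, where $\eta_U\to0$ as $U\to\infty$.

\textit{The system follows $m$.} Now $U$ is fixed, constants may depend on it, and $o(\cdot)$ is meant in $\widehat\Prob$-probability. Give each job a \textit{deadline}: $\tau+x$ for a job of phase 2, and $-U$ plus its residual size for a job of phase 1. By the law of large numbers and the definition of $\varphi$, the number of jobs that have arrived by clock time $v$ and have a deadline after $v$ is $n\widetilde\psi(v)+o(n)$. The limiting measure of the deadlines has a bounded density, so every interval of length $l$ contains at most $Cnl+o(n)$ deadlines. Both estimates are uniform, since they involve monotone functions with continuous limits.

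Up to the first time that some $Q_i/s_i$ falls below $\eps n/2$, define
\[
d(t):=\max_i\int_0^t\Bigl|\frac{s_i}{Q_i(u)}-\frac1{m(u)}\Bigr|\,du.
\]
A job that has arrived by time $t$ is present if its deadline exceeds $\tau(t)+d(t)$, and has left if its deadline is below $\tau(t)-d(t)$. Thus $|N(t)-m(t)|\le\Delta(t):=Cn\,d(t)+o(n)$. Both $m$ and $\Delta$ are nondecreasing, so \eqref{eq:max} gives $M\le m+\Delta+K$. Then \eqref{eq:balance} gives $|Q_i/s_i-m|\le(2\Delta+K)/s_*$. Since $m\ge\eps n$ and the phase lasts $O(n)$, we obtain
\[
d(t)\le o(1)+\frac Cn\int_0^td(u)\,du.
\]
By Gronwall's inequality $d=o(1)$. Hence no $Q_i/s_i$ falls below $\eps n/2$, and phase 2 ends with $N=n\widetilde\psi(0)+o(n)>n$.

For a suitable $C$, the event $\mathcal F$ that $N$ exceeds $n$ within time $Cn$ of the empty start thus has $\widehat\Prob(\mathcal F)\to1$. Let $\Prob_0$ be the original law of the system started empty. The relative entropy is at least $-\widehat\Prob(\mathcal F)\log\Prob_0(\mathcal F)-\log2$. Therefore $\Prob_0(\mathcal F)\ge\rho^ne^{-n\eta_U-o(n)}$. On $\mathcal F$ some arrival finds exactly $n$ jobs. In equilibrium, the expected number of such arrivals in an interval of length $Cn$ is $\rho Cnp_n$. So $\rho Cnp_n\ge p_0\Prob_0(\mathcal F)$. Let $n\to\infty$ and then $U\to\infty$.
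\end{proof}

\subsection{Completion of the proof}\label{app:completion}

Point 1 follows from Lemma~\ref{lem:lower} and from Lemma~\ref{lem:upper} with $\Ev_n=\{N(0)=n\}$. If point 2 failed, the deviation events intersected with $\{N(0)=n\}$ would satisfy the hypothesis of Lemma~\ref{lem:upper} along a subsequence. This contradicts the second conclusion of that lemma.

For point 3, put $n=n_k:=\lfloor k/s_i\rfloor$. Apply Lemma~\ref{lem:window} with $\eps=1/2$ and $B>\log(1/\rho)$. Outside an event of probability $e^{-Bn}$, the inequality $Q_i(0)\ge k$ implies that a job joined server $i$ during $[-n^2,0]$. By \eqref{eq:join}, the last such job found at least $n-K$ jobs in the system. Hence
\[
\Prob(Q_i\ge k)\le e^{-Bn}+\rho n^2\,\Prob(N\ge n-K)=\rho^{n+o(n)}.
\]
Conversely, point 2 with $f=1$ gives $\Prob(Q_i\ge k)\ge\frac12p_{\lceil(1+\eta)n\rceil}$ for every $\eta>0$ and large $k$. \qed

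\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The dispatcher does not observe job sizes. Given the history of arrivals, routing decisions and departures, the departure intensity of server $i$ is therefore
\[
D_i:=s_i\ages h/Q_i,
\]
with $D_i=0$ if $Q_i=0$. In equilibrium, the rates at which $Q$ enters and leaves any set are equal. We keep the notation $n_k=\lfloor k/s_i\rfloor$. The map $k\mapsto n_k$ is strictly increasing, since $s_i\le1$.

\subsection{Departure rates}

Define
\[
\delta_n:=\sum_i\E\bigl[|D_i-s_i|\bigm|N=n\bigr],\qquad\delta_n^-:=\sum_i\E\bigl[(s_i-D_i)^+\bigm|N=n\bigr].
\]
The functions $f_L(u)=\min\{L,\inf_{u'\ge0}(h(u')+L|u-u'|)\}$ are bounded and Lipschitz, lie between $0$ and $h$, and increase to $h$ at its continuity points. Hence $\int f_L\Gb\uparrow\int h\Gb=1$. Point 2 of Theorem~\ref{thm:tail}, applied to $f_L$ and to $1$, gives $\delta_n^-\to0$.

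Balancing the flows between levels $n-1$ and $n$ gives
\begin{equation}\label{eq:level}
\frac{\rho p_{n-1}}{p_n}=\sum_i\E[D_i\mid N=n]=1+\delta_n-2\delta_n^-.
\end{equation}
So $\limsup p_n/p_{n-1}\le\rho$. In particular $p_n$ is eventually decreasing, and
\begin{equation}\label{eq:Ntail}
\Prob(N\ge n)\le Cp_n.
\end{equation}

We claim that there is a set $\Reg\subseteq\Nat$ of density one, with $\Reg=\Nat$ if $h$ is bounded, such that
\begin{equation}\label{eq:regular}
\delta_{n+j}\to0\quad\text{and}\quad p_{n+j}/p_n\to\rho^j\qquad\text{as $n\to\infty$ in $\Reg$, for each }j\in\Int.
\end{equation}
The second limit follows from the first and \eqref{eq:level}. If $h$ is bounded, then $D_i$ is bounded, and point 2 of Theorem~\ref{thm:tail} applies to $h$ itself. So $\delta_n\to0$.

In general, \eqref{eq:level} and point 1 of Theorem~\ref{thm:tail} give $n^{-1}\sum_{l\le n}\log(1+\delta_l)\to0$. Hence for each $L$, the set of $n$ with $\max_{|j|\le L}\delta_{n+j}>1/L$ has density zero. Letting $L$ grow sufficiently slowly with $n$ produces $\Reg$.

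It now suffices to prove \eqref{eq:joint} for $n\in\Reg$, and \eqref{eq:main} for those $k$ with $n_k\in\Reg$. These $k$ also form a set of density one. The first limit in \eqref{eq:joint} is part of \eqref{eq:regular}.

We also need to control the departure rate of a long queue when the other queues are short.

\begin{lemma}\label{lem:stall}
For large $k$,
\[
\Prob(Q_i\ge k,\ D_i<s_i/2)\le e^{-ck}p_{n_k},\qquad\Prob(Q_i\ge k)\le Cp_{n_k-K}.
\]
\end{lemma}

\begin{proof}
Write $n=n_k$. Choose $f=f_L$ with $\int f\Gb>3/4$. Then choose $\theta>0$ and $\eta\in(0,s_i\theta/4)$ so small that
\begin{equation}\label{eq:choice}
\tfrac34-\eta L-(1+\eta)\theta L\ge\tfrac12(1+\eta).
\end{equation}
Call a state \textit{good} if $Q_i+1\le(1+\eta)k$ and $\ages f\ge3k/4$. Apply point 1 of Theorem~\ref{thm:tail} to the levels above $(1+\eta/2)n$, and points 1 and 2 to the other levels. This gives $\Prob(N\ge n-K,\text{ not good})\le\rho^ne^{-cn}$.

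Suppose that a job joins server $i$ in a good state. Consider the next $\theta k$ time units, for as long as no other job joins this server and $Q_i\ge k$. In that period at most $\eta k$ jobs leave the server, and ages grow by at most $\theta$. By \eqref{eq:choice}, $D_i\ge s_i/2$ throughout. If the period lasts the full $\theta k$ time units, there are at most $\eta k$ departures while the integrated intensity is at least $2\eta k$. This has conditional probability at most $e^{-ck}$.

Now suppose that $Q_i(0)\ge k$ and $D_i(0)<s_i/2$. As in Appendix~\ref{app:completion}, outside an event of probability $e^{-Bn}$, the last job that joined server $i$ arrived in $[-n^2,0]$ and found $N\ge n-K$. Either it found a state that was not good, or its period lasted the full $\theta k$ time units. Counting the expected number of such arrivals bounds the probability by
\[
e^{-Bn}+\rho n^2\bigl(\rho^ne^{-cn}+e^{-ck}\,\Prob(N\ge n-K)\bigr).
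\]
Since $p_n=\rho^{n+o(n)}$, the first inequality follows.

For the second, flow balance for $\{q_i\ge k'\}$ and \eqref{eq:join} give
\begin{equation}\label{eq:cut1}
\E[D_i;Q_i=k']\le\rho\,\Prob(N\ge n_{k'}-K).
\end{equation}
Sum over $k'\ge k$, and use \eqref{eq:Ntail} and the first inequality.
\end{proof}

\subsection{Joint queue lengths}

Extend $\pi$ by zero to $\Int^K$. For every $q\in\Int^K$,
\[
\rho\pi(q)+\sum_i\E[D_i;Q=q]=\rho\sum_ir_i(q-e_i)\pi(q-e_i)+\sum_i\E[D_i;Q=q+e_i].
\]
Fix an integer $L>K$ and let $n\to\infty$ in $\Reg$. Put $u(q)=\rho^{n-|q|}\pi(q)/p_n$ and $\Sigma=\{q:n-2L\le|q|\le n+2L\}$. Replacing $D_i$ by $s_i$ and using \eqref{eq:regular}, we find
\begin{equation}\label{eq:approx}
(1+\rho)u(q)=\sum_ir_i(q-e_i)u(q-e_i)+\rho\sum_is_iu(q+e_i)+\epsilon(q),\qquad\sum_{q\in\Sigma}|\epsilon(q)|\to0.
\end{equation}
Apart from the error $\epsilon$, these are the balance equations of $W$.

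Let $\mathcal G(x,q)$ be the expected time that $W$, started at $x$, spends in $q$ before it leaves $\Sigma$. The row sums of $\mathcal G$ are bounded by a constant that depends only on $L$ and $\rho$. Let $\nu(x)=\sum_ir_i(x-e_i)u(x-e_i)$, for $|x|=n-2L$, be the inflow to $\Sigma$ from below. Since $u$ is summable on $\Sigma$, we can iterate \eqref{eq:approx}. Dropping the nonnegative inflow from above gives
\begin{equation}\label{eq:green}
u\ge\nu\mathcal G-|\epsilon|\mathcal G\qquad\text{on }\Sigma.
\end{equation}

The total mass of $\nu$ is $\rho^{2L+1}p_{n-2L-1}/p_n$, which tends to one. Put $\theta=n-L$. The level of $g(\theta)$ lies in $(n-L-K,n-L]$. So by \eqref{eq:corner}, the mass of $\nu$ outside $\B_\theta$ comes from states outside $\B_\theta$. Lemma~\ref{lem:stall} and \eqref{eq:regular} then give
\[
\nu(\Int^K\setminus\B_\theta)\le\rho^{2L+1}\frac{\Prob(M>\theta)}{p_n}\le C\rho^{2L+1}\frac{p_{n-L-K}}{p_n}\le C\rho^L+o(1),
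\]
with $C$ independent of $L$.

With probability $1-\rho$ the walk $|W|$ never drops below its initial level. On that event, $W$ started at $x\in\B_\theta$ with $|x|=n-2L$ reaches $g(\theta)$ before it leaves $\Sigma$. By the strong Markov property,
\[
\nu\mathcal G(q)\ge(1-\rho)\,\nu(\B_\theta)\,\mathcal G(g(\theta),q).
\]
On level $n$ we have $\mathcal G(g(\theta),\cdot)\le w$. The sum of $\mathcal G(g(\theta),\cdot)$ over that level depends only on the walk $|W|$, and tends to $1/(1-\rho)$ as $L\to\infty$, uniformly in $n$. Letting $n\to\infty$ and then $L\to\infty$ in \eqref{eq:green}, we obtain
\[
\sum_{|q|=n}\bigl((1-\rho)w(q)-u(q)\bigr)^+\to0.
\]
Both $(1-\rho)w$ and $u$ are probability distributions on level $n$. This proves \eqref{eq:joint}.

\subsection{A single server}\label{app:marginal}

Let $k\to\infty$ with $n=n_k\in\Reg$, let $k'\in\{k,k+1\}$, and fix $L\ge2K$. We first show that the levels outside $[n-L,n+L]$ contribute little. Constants are independent of $L$.

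By \eqref{eq:level}, \eqref{eq:Ntail} and \eqref{eq:regular}, both $\Prob(N>n+L)$ and $\E[D_i;N>n+L]$ are at most $(C\rho^L+o(1))p_n$.

For $l<n-K$, consider the set $\{q:q_i\ge k',\ |q|\le l\}$. By \eqref{eq:join} it cannot be entered by an arrival. It is entered only by departures from level $l+1$, and it is left by every departure from server $i$ at $q_i=k'$. Hence
\begin{equation}\label{eq:cut2}
\E[D_i;Q_i=k',\ N\le l]\le\Prob(Q_i\ge k',\ N=l+1)+\delta_{l+1}p_{l+1}.
\end{equation}
Averaging over $l=n-L,\ldots,n-K-1$ and using Lemma~\ref{lem:stall} gives
\[
\E[D_i;Q_i=k',\ N<n-L]\le\frac{\Prob(Q_i\ge k)}{L-K}+o(p_n)\le\Bigl(\frac CL+o(1)\Bigr)p_n.
\]
By the first inequality of Lemma~\ref{lem:stall}, a bound of the same form holds for $\Prob(Q_i=k',\ N<n-L)$.

The measure $\widehat\pi(q)=\rho^{|q|}w(q)$ obeys the same estimates. It gives mass $\rho^l/(1-\rho)$ to level $l$. Let $W^0$ be the process on $\Int^K$ with upward rates $\rho r_j(q)$ and downward rates $s_j$, started at $g=g(\theta)$ with $\theta<(k-1)/s_i$. It has the same total jump rate as $W$. The probability of a path from $g$ to $q$ under $W^0$ is $\rho^{|q|-|g|}$ times its probability under $W$. So on $\{q_i\ge k-1\}$, the measure $\widehat\pi$ is $\rho^{|g|}$ times the expected occupation measure of $W^0$.

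A path leaves a set that does not contain its starting point at most as often as it enters it. The sets used for \eqref{eq:cut1} and \eqref{eq:cut2} therefore yield, for $k''\ge k$ and $l<n-K$,
\[
s_i\widehat\pi(q_i=k'')\le\rho\,\widehat\pi(|q|\ge n_{k''}-K),\qquad
s_i\widehat\pi(q_i=k',\ |q|\le l)\le\widehat\pi(q_i\ge k',\ |q|=l+1).
\]
Summing the first inequality gives $A_i(k')\le\widehat\pi(q_i\ge k)\le C\rho^n$. Averaging the second, and using the level sums above $n+L$, shows that the levels outside $[n-L,n+L]$ contribute at most $C\rho^n/L$ to $A_i(k')$. Also, $W$ is certain to visit $g(k'/s_i)$, which has $i$-th coordinate $k'$ and level at most $n_{k'}$. So $A_i(k')\ge\rho^{n_{k'}}/(1+\rho)\ge c\rho^n$. These bounds on $A_i$ hold for every $k$.

On the levels in $[n-L,n+L]$ we apply \eqref{eq:regular} and \eqref{eq:joint}. The latter holds at level $n+j$ for each fixed $j$, since \eqref{eq:regular} is preserved by shifting $\Reg$. Letting $k\to\infty$ and then $L\to\infty$, we conclude that
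\begin{align*}
\frac{\Prob(Q_i=k)}{p_n}&=(1-\rho)\rho^{-n}A_i(k)+o(1),\\
\frac{\E[D_i;Q_i=k+1]}{p_n}&=s_i(1-\rho)\rho^{-n}A_i(k+1)+o(1).
\end{align*}
The main terms are bounded away from zero and infinity. Flow balance for $\{q_i\ge k+1\}$ reads $\la_i(k)\Prob(Q_i=k)=\E[D_i;Q_i=k+1]$. Dividing the two estimates proves \eqref{eq:main}. \qed

\end{document}
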